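# LOWER BOUNDS ON THE CAPACITY OF THE HEBBIAN RULE BY COUNTING MINORITIES

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of the classical sufficient conditions under which the Hebbian rule stores equiprobable binary patterns and corrects most errors in one step. For patterns of length $n$, it gives the thresholds $n/(2\log n)$ for one pattern and $n/(4\log n)$ for all patterns, as well as their versions with a margin or with a fraction less than $1/2$ of errors. The usual tail estimates are replaced by one direct count and the inequality $1-x\le e^{-x}$.

Keywords: birthday product, capacity, counting, Hebbian rule, majority vote.

## 1. Introduction

Let $X$ be an $m\times n$ matrix over $U=\{+1,-1\}$, with rows $X_r$, columns $X^s$ and entries $X_r^s$, and put $H=X^TX$. The Hebbian rule sends a row vector $y\in U^n$ to

$$h(y)=\operatorname{sgn}(yH),\tag{1}$$

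where the sign is taken entry by entry and $\operatorname{sgn}0=0$. McEliece et al.$^{1)}$ showed that, for $m\sim\beta n/\log n$, a given row is a fixed point of such a rule for most $X$ if $\beta<1/2$, and that all rows are fixed points for most $X$ if $\beta<1/4$. Kuh and Dickinson$^{2)}$ found a second proof. Piret$^{3)}$ obtained these results, with a margin and with error correction, from Stirling's formula and an estimate of the entropy function. The shortest earlier proof known to us uses exponential moments$^{4)}$, a method that also applies to more general networks$^{5)}$.

The usual approach separates an entry of $yH$ into a signal and a noise, and then estimates the tail of the noise. Here we count the two together. An entry of $h(X_r)$ is decided by $mn$ votes, of which $m+n-1$ are always correct. The decision fails only if the correct votes form a minority (ties included), and few minorities contain a prescribed set of that size.

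Section 2 makes this count. Section 3 deduces the capacity theorem, which is theorem 3 of ref. 3, and Sec. 4 deduces theorems 4 to 6 of that paper. The decomposition of $yH$, the union bounds and the final averaging follow ref. 3 and are proved again below; the simplification lies in the count. Logarithms are natural, and "most" means all but a fraction tending to zero as $n\to\infty$.

## 2. An entry of $yH$ as a majority vote

Let $a\ge1$ and $N\ge0$ be integers, and put $M=N+a$. We count the words $e\in U^N$ that satisfy

$$a+e_1+\dots+e_N\le0.\tag{2}$$

Write $a$ plus signs in front of $e$. The result is a word of $U^M$ that begins with $a$ plus signs and contains $k$ plus signs in all, where $a\le k\le M/2$. Among all words of $U^M$ with exactly $k$ plus signs, the fraction that begin in this way is

$$\frac kM\cdot\frac{k-1}{M-1}\cdots\frac{k-a+1}{M-a+1}.\tag{3}$$

The factors satisfy

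$$\frac{k-j}{M-j}\le\frac{M/2-j}{M-j}=\frac12\Big(1-\frac j{M-j}\Big)\le\frac12\Big(1-\frac jM\Big),\tag{4}$$

and this bound does not depend on $k$. Since $U^M$ has $2^M$ words, (2) has at most $2^M2^{-a}\prod_{j=0}^{a-1}(1-j/M)$ solutions. Dividing by $2^N$, and using $1-x\le e^{-x}$, we obtain

**Lemma 1:** The fraction of $e\in U^N$ satisfying (2) is at most

$$\prod_{j=0}^{a-1}\Big(1-\frac jM\Big)\le\exp\Big[-\frac{a(a-1)}{2M}\Big].\tag{5}$$

The product is the familiar probability that $a$ people have distinct birthdays in a year of $M$ days.

We now turn to the rule (1). An *error pattern of weight $t$* is a word $u\in U^n$ with $t$ entries equal to $-1$. It changes $X_r$ into the componentwise product $y=u*X_r$. The $s$th entry of $h(y)$ equals $X_r^s$ exactly when the number

$$V=X_r^s\,(yH)^s=\sum_{i=1}^m\sum_{j=1}^n u^jX_r^jX_i^jX_i^sX_r^s\tag{6}$$

is positive. Fix $u$, and let $X$ range over the set $S(X_r,X^s)$ of matrices whose $r$th row and $s$th column are prescribed. A term of (6) with $i=r$ or $j=s$ equals $u^j$, so these terms add up to

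$$c=n-2t+(m-1)u^s.\tag{7}$$

Each of the other $N=(m-1)(n-1)$ terms is a fixed sign times its own free entry $X_i^j$. These terms therefore form a word $e$ that runs exactly once through $U^N$, and $V=c+e_1+\dots+e_N$.

Suppose that $\theta\ge0$ and that $a$ is an integer with $1\le a\le c-\theta$. Then $V\le\theta$ implies (2). Moreover $a\le m+n-1$, so that $M=N+a\le mn$. Lemma 1 now gives

**Theorem 2:** For every real $\theta\ge0$ and every integer $a$ with $1\le a\le c-\theta$, the fraction of $X\in S(X_r,X^s)$ for which $V\le\theta$ is at most

$$\exp\Big[-\frac{a(a-1)}{2mn}\Big].\tag{8}$$

The same bound holds in the set $S(X_r)$ of matrices with prescribed $r$th row, and in the set of all matrices, since both are disjoint unions of sets $S(X_r,X^s)$.

## 3. Bounds on the storage of the rows of $X$

Fix $\beta>0$, let $n\to\infty$, and assume that

$$1\le m\le(\beta+o(1))\,\frac n{\log n}.\tag{9}$$

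This includes the choice $m-1=\lfloor\beta(n-1)/\log(n-1)\rfloor$ of ref. 3. The case $\beta=0$ of that choice is $m=1$, which satisfies (9) for every positive $\beta$.

Fix also $\lambda$ with $0\le\lambda<1$. We say that the position $(r,s)$ *fails* if

$$X_r^s\,(XH)_r^s\le\lambda(m+n-1).\tag{10}$$

Thus a position that does not fail has the correct sign and an absolute value exceeding the margin $\lambda(m+n-1)$. We consider three fractions:

- $F_r^s(\lambda)$, the fraction of $S(X_r,X^s)$ for which $(r,s)$ fails;
- $F_r(\lambda)$, the fraction of $S(X_r)$ for which some position of row $r$ fails;
- $F(\lambda)$, the fraction of all matrices for which some position fails.

Apply theorem 2 with $t=0$, so that $c=m+n-1$, and with $\theta=\lambda c$ and $a=\lfloor(1-\lambda)n\rfloor$. For large $n$ we have $1\le a\le c-\theta$, and (9) gives

$$\frac{a(a-1)}{2mn}\ge(\kappa-o(1))\log n,\qquad\kappa=\frac{(1-\lambda)^2}{2\beta}.$$

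A row has $n$ positions and, for large $n$, the matrix has at most $n^2$. Summing (8) over these positions proves the capacity theorem.

**Theorem 3:** Let $0\le\lambda<1$ and let $m$ satisfy (9). Then, uniformly in $r$, $s$ and the prescribed entries,

$$F_r^s(\lambda)\le n^{-\kappa+o(1)},\qquad F_r(\lambda)\le n^{1-\kappa+o(1)},\qquad F(\lambda)\le n^{2-\kappa+o(1)}.\tag{11}$$

In particular, $F_r^s(\lambda)\to0$ for every $\beta$, $F_r(\lambda)\to0$ if $\beta<(1-\lambda)^2/2$, and $F(\lambda)\to0$ if $\beta<(1-\lambda)^2/4$.

These are the bounds (13) to (15) of ref. 3, whose logarithmic factors are absorbed by the $n^{o(1)}$ present there as well. The value $\lambda=1$ has to be excluded, because the symmetry $e\mapsto-e$ gives $F_r^s(1)\ge1/2$.

*Remark.* Although the theorems do not need it, the same count recovers the bound of ref. 3 for $m=\lfloor\alpha n\rfloor$, $\alpha>0$, with its exact constant. Since $k-j\le(2k/M)(M/2-j)$ for $k\le M/2$, we may keep a factor $2k/M$ in (4). The bound (5) is then multiplied by

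$$\sum_{0\le k\le M/2}2^{-M}\binom Mk\Big(\frac{2k}M\Big)^a\le2^{-M}\binom M{\lfloor M/2\rfloor}\Big(1+\frac M{2a}\Big).$$

Here the last of the powers $(2k/M)^a$ was bounded by $1$, and the sum of the others by $\int_0^{M/2}(2x/M)^a\,dx$. By Wallis's formula, $2^{-M}\binom M{\lfloor M/2\rfloor}\sim\sqrt{2/(\pi M)}$. Taking $a=\lfloor(1-\lambda)(m+n-1)\rfloor$, so that $M\sim\alpha n^2$, we find

$$\limsup_{n\to\infty}F_r^s(\lambda)\le\frac1{(1-\lambda)(1+\alpha)}\Big(\frac\alpha{2\pi}\Big)^{1/2}\exp\Big[-\frac{(1-\lambda)^2(1+\alpha)^2}{2\alpha}\Big].$$

## 4. Error correction in one step

We keep the assumption (9) and fix $\tau$ with $0\le\tau<1/2$. For every error pattern of weight at most $\tau n$ and every $s$, (7) shows that $c$ is at least

$$a=\lfloor(1-2\tau)n\rfloor-m=(1-2\tau+o(1))\,n.$$

This integer is positive for large $n$. Applying theorem 2 with $\theta=0$, and summing over the $n$ values of $s$, we obtain

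**Theorem 4:** Let $0\le\tau<1/2$, let $m$ satisfy (9) and let $n$ be large. For every prescribed row $X_r$ and every $u$ of weight at most $\tau n$, the fraction of $X\in S(X_r)$ with $h(u*X_r)\ne X_r$ is at most

$$Q=n\exp\Big[-\frac{a(a-1)}{2mn}\Big]\le n^{1-(1-2\tau)^2/(2\beta)+o(1)}.\tag{12}$$

In particular, it tends to zero if $\beta<(1-2\tau)^2/2$.

In this statement the error pattern is chosen before the matrix. Averaging allows us to choose the matrix first. Let $E$ be any nonempty set of error patterns of weight at most $\tau n$ that does not depend on $X$. For example, $E$ may consist of all these patterns, or of those of weight exactly $\lfloor\tau n\rfloor$.

**Theorem 5:** Let $0\le\tau<1/2$, let $m$ satisfy (9) and let $E$ be as above.

(i) If $\beta<(1-2\tau)^2/2$, then most $X\in S(X_r)$ have the property that $h(u*X_r)=X_r$ for most $u\in E$.

(ii) If $\beta<(1-2\tau)^2/4$, then most $m\times n$ matrices $X$ have the property that, for most $u\in E$, the equalities $h(u*X_i)=X_i$ hold simultaneously for $i=1,\dots,m$.

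**Proof:** Call a pair $(X,u)$ bad if one of the required equalities is false. By theorem 4, the fraction of bad pairs is at most $q$, where $q=Q$ in case (i) and, after summing over the rows, $q=mQ$ in case (ii). Hence at most a fraction $\sqrt q$ of the matrices form a bad pair with more than a fraction $\sqrt q$ of $E$. In both cases $q\to0$ by (9) and (12). $\square$

## 5. Conclusion

Theorems 3 to 5 all rest on the product (3) and the inequality (4). For comparison, the method of exponential moments bounds the fraction of solutions of (2) by

$$e^{-za}(\cosh z)^N\le e^{-za+Nz^2/2},\qquad z>0.$$

That argument is also short, but it needs Markov's inequality for an exponential, the factorization of a moment generating function, a second-order estimate of $\cosh z$ and the right choice of $z$. Lemma 1 needs none of these, and the constant $1/2$ in the capacity comes from the sum $0+1+\dots+(a-1)$. The exponential bound in (5) is slightly weaker than Hoeffding's$^{4)}$ bound $\exp[-a^2/(2N)]$, but the thresholds are the same.

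The count has relatives among the combinatorial proofs of tail bounds. The closest known to us$^{6\text{–}8)}$ average over subsets of the random coordinates on which all signs are positive, and then tune the size or the density of these subsets. Here there is a single subset, supplied by the signal. Estimating ratios of binomial coefficients within one row of Pascal's triangle is also classical$^{9)}$; the ratio (3) compares row $N$ with row $N+a$. Kuszmaul's combinatorial proof$^{10)}$ loses a constant factor in the exponent, and so would not give the thresholds above.

Finally, the diagonal of $H$ is often reduced or removed, as in ref. 1. Replacing $H$ by $H-dI_n$, with $0\le d\le m$, changes $V$ by at most $m$. It then suffices to apply theorem 2 with $\theta+m$ and $a-m$ in place of $\theta$ and $a$. Since $m=o(n)$ under (9), the asymptotic statements of theorems 3 to 5 hold for these matrices too.
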